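# What stable implicit ResNets can forecast, and at which latent dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Migus, Salomon and Gallinari proved that implicit ReLU ResNets with triangular weights and a negative diagonal are stable, and observed that stability does not bring convergence. We determine when it does. For initial data in a ball of $\mathbb R^d$, with no restriction on depth or weight size, we characterize the evolutions that these networks forecast to arbitrary accuracy, at every latent dimension $M>d$. For $M\ge 2d$ and an infinite horizon, they are exactly the evolutions that converge uniformly in time. Each dimension removed below $2d$ forces one more output coordinate to be triangular, monotone and convex. For viscous Burgers' equation on $d\ge4$ zero-mean Fourier coefficients, the least latent dimension is $2d-1$ or $2d$, and it is $2d$ on large balls. These lower bounds already apply to the one-step mean squared error. For advection over any sufficiently long finite horizon, the least latent dimension is $d+2$.

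## 1 Introduction and motivation

A neural forecaster that is iterated many times should be stable, and its error should become small as the network grows. Migus et al. (2023) obtain the first property through a hard constraint. They encode the data linearly in a smaller space, iterate implicit residual blocks with triangular weights, and decode linearly. Their latent orbits are provably bounded. Their forecasts for advection and Burgers' equation nevertheless have large relative errors, and they leave convergence open. We ask how far better training or more blocks could improve these forecasts.

The closest earlier work concerns the minimum width of unconstrained networks. For maps from $\mathbb R^d$ to $\mathbb R^d$, Hanin and Sellke (2017) obtain uniform approximation at width $2d$ by keeping the input and the output in separate registers. Park et al. (2021) show that width $d+1$ suffices in $L^2$. Chu and Weinkove (2026) give topological lower bounds in the uniform norm. Zhang et al. (2020) and Zhou et al. (2026) study residual networks. These results ask when all maps of a class can be approximated, and they concern one application of the network.

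A second line of work treats iterated networks. Hanson and Raginsky (2020) simulate incrementally stable systems over an infinite horizon. Huang et al. (2026) bound the width of a ReLU recurrence whose iterates converge to one given function. Knorozova and Ronca (2024) use the convergence of sign and tanh cascades with positive recurrent weights to limit the languages they recognize. To our knowledge, no earlier result identifies the evolutions accessible to the triangular architecture at a given latent dimension.

We give this identification for every $M>d$, and we compute the resulting dimension for the two equations of Migus et al. For Burgers' equation, even one step in mean square requires nearly twice the width that suffices for an unconstrained ReLU network.

## 2 Method

A *block* is the map $x\mapsto x'$ of $\mathbb R^M$ defined by
$$x'=x+\mathrm{ReLU}(Wx'+b),$$
where $W$ is lower triangular with diagonal in $[-1,0)$. Reversing the coordinates gives the upper triangular convention of Migus et al. A *network* consists of an affine encoder $E:\mathbb R^d\to\mathbb R^M$, a composition $F$ of finitely many blocks, and an affine decoder $D:\mathbb R^M\to\mathbb R^d$. Its forecast at time $n$ is
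$$\Psi_n=D\circ F^n\circ E .$$
Our lower bounds allow affine $E$ and $D$. Our constructions use linear ones.

### 2.1 Implicit ResNet convergence analysis

Let $U\subset\mathbb R^d$ be a closed Euclidean ball of radius $\rho>0$ centered at $0$. A *target* $\Phi$ is a sequence of continuous maps $\Phi_n:U\to\mathbb R^d$, indexed by the integers $1\le n\le N$. The horizon $N$ may be finite or infinite.

**Definition 2.1 (Convergence).** The target is *forecastable in dimension $M$* if, for every $\varepsilon>0$, some network of latent dimension $M$ satisfies $|\Psi_n(u)-\Phi_n(u)|\le\varepsilon$ for all $u\in U$ and all times $n$ in the horizon. We write $M^*$ for the least such $M$.

Unused coordinates can be added, so every $M\ge M^*$ also works.

**Definition 2.2 (Convex chain).** A *profile* is a convex, nondecreasing, 1-Lipschitz function from $\mathbb R$ to $\mathbb R$. Continuous functions $g_1,g_2,\dots$ on a compact interval form a *convex chain* if $g_1$ is convex and nondecreasing, and each $g_{n+1}$ equals $\chi_n\circ g_n$ for some profile $\chi_n$.

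**Definition 2.3 (Shared coordinates).** Let $0\le r\le d-1$ and $p=d-r$. The target *shares $r$ coordinates* if there are linear coordinates $s_1,\dots,s_d$ on the input and $y_1,\dots,y_d$ on the output such that, for $1\le i\le r$:

- (a) every $y_i\circ\Phi_n$ depends only on $s_1,\dots,s_{p+i}$;
- (b) for fixed $s_1,\dots,s_{p+i-1}$, these functions of $s_{p+i}$ form a convex chain.

We write $r(\Phi)$ for the largest such $r$. The condition is empty when $r=0$.

**Theorem 2.1 (Convergence theorem).** *Let $d<M\le2d$. A target is forecastable in dimension $M$ if and only if*

1. *the horizon is finite, or $\Phi_n$ converges uniformly on $U$ as $n\to\infty$;*
2. *the target shares $2d-M$ coordinates.*

*For $M>2d$, condition 1 alone is necessary and sufficient. Thus, under condition 1,*
$$\max(M^*,d+1)=2d-r(\Phi).$$
*Condition 2 remains necessary if a sequence of networks is only required to approximate each $\Phi_n$ in $L^1(U)$.*

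The proof is in Appendix A. Condition 2 has a simple origin. Triangularity lets us assume that the encoder writes the first $d$ latent coordinates and that the decoder reads the last $d$. When $M<2d$, these two groups overlap in $2d-M$ coordinates, each of which must serve as both an input and an output.

### 2.2 Implementation

**Architecture.** Sufficiency is the harder direction. Every block increases every latent coordinate, and no spare coordinate is available to hold a clock or a negative part. We use the first input coordinate as the clock, and we keep each shared input recoverable from its output. Corrections of either sign come from small displacements of the preceding coordinate. A single triangular change of basis then makes all displacements nonnegative. All units except the clock switch off once the target has settled.

**Clipped diagonals.** This construction uses diagonal entries close to $0$, whereas the implementation of Migus et al. keeps them away from $0$. Two more coordinates cover that case.

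**Proposition 2.2 (Prescribed diagonal).** *Fix $\lambda\in(0,1]$. Every target satisfying condition 1 is forecastable in dimension $2d+2$ by networks whose diagonal entries all equal $-\lambda$.*

The proof is in Appendix B.

## 3 Examples

**Equations.** Let $\mathcal P_J$ be the space of real trigonometric polynomials of degree at most $J$ and mean zero, with the $L^2$ norm. Its dimension is $d=2J$. For initial data $u\in U\subset\mathcal P_J$, let $\Phi_n(u)$ be the orthogonal projection on $\mathcal P_J$ of the exact $2\pi$-periodic solution at time $n\Delta t$. We consider
$$\partial_t\psi=-\tfrac12\partial_z\psi^2+\nu\partial_z^2\psi\qquad(\text{Burgers},\ \nu>0,\ \Delta t>0),$$
$$\partial_t\psi=-\tfrac14\partial_z\psi+\nu\partial_z^2\psi\qquad(\text{advection},\ \nu\ge0,\ \Delta t=1).$$
The advection problem of Migus et al. is the case $\nu=0$.

**Results.** The following statements are proved in Appendix C.

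**Theorem 3.1 (Burgers' equation).** *Let $J\ge2$. For every radius and every horizon, finite or infinite, $M^*\in\{2d-1,2d\}$. There is $\rho_0=\rho_0(J,\nu,\Delta t)$ such that $M^*=2d$ for all $\rho\ge\rho_0$ and all horizons. Both lower bounds hold even if only $\Phi_1$ is approximated, in mean square over $U$. For $N=1$ and small $\rho$, $M^*=2d-1$.*

**Proposition 3.2 (Advection equation).** *Let $\alpha=\min_{1\le k\le J}\operatorname{dist}(k/4,2\pi\mathbb Z)$. For every finite horizon $N>1+\pi/\alpha$, $M^*=d+2$. For the infinite horizon, $M^*=d+2$ if $\nu>0$, and no dimension suffices if $\nu=0$.*

The last example shows that one missing coordinate can cost a fixed error in every dimension.

**Proposition 3.3 (A dimension-free gap).** *Let $d\ge2$, let $U$ be the unit ball, and let $\Phi_n$ be the $n$-th iterate of $u\mapsto(1-|u|)u$. This target is forecastable for all time in dimension $2d$. Every network with $M\le2d-1$ has uniform error at least $1/8$ at time $1$.*

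For comparison, the zero forecast has error $1/4$.

**Discussion.** The bound $M\ge2d-1$ for Burgers' equation uses only part (a) of Definition 2.3. It therefore holds for every continuous triangular latent map between an affine encoder and decoder, whatever the activation function.

These results concern approximation on a whole ball. They do not quantify the error for Burgers' equation below the threshold, and data concentrated on a smaller set may need fewer coordinates. We also give no bound on the number of blocks or on the size of the weights.

## 4 Conclusion

For triangular implicit ResNets with $M>d$, stability can be improved to convergence exactly under the two conditions of Theorem 2.1. In particular, viscous Burgers' equation on $\mathcal P_J$ can be forecast for all time, but only with a latent space about twice as large as the data. It remains open to characterize the targets with $M^*\le d$, and to find the exact threshold when the diagonal is clipped.

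## A Details on the convergence analysis

### A.1 Notations and preliminary lemmas

We write $x_{<m}=(x_1,\dots,x_{m-1})$, and similarly $x_{\le m}$. In row $m$ of a block, put $\lambda=-W_{mm}$ and $h=b_m+\sum_{j<m}W_{mj}x'_j$. The unique solution of the implicit equation is
$$x'_m=\max\Big(x_m,\ \frac{x_m+h}{1+\lambda}\Big).\tag{1}$$
This formula is also valid for $\lambda=0$. It shows that a block is jointly continuous in $x$, $W$ and $b$, and that $x'\ge x$ componentwise.

**Lemma A.1.** *The component $F_m$ depends only on $x_{\le m}$ and is a profile in $x_m$. The iterates $F^n$ converge uniformly on compact sets.*

*Proof.* The first claim follows from (1), because profiles are closed under composition.

Along an orbit, $x_m$ is nondecreasing and never exceeds the maximum of its initial value and $\sup h/\lambda$. Induction on $m$ shows that the orbit is bounded, as in Migus et al., and hence convergent.

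For the difference $\delta x$ of two orbits, (1) gives $|\delta x'_m|\le\max(|\delta x_m|,|\delta h|/\lambda)$. A second induction on $m$ shows that the maps $F^n$ have a common Lipschitz constant. Their pointwise convergence is therefore uniform on compact sets. ∎

Convex chains are preserved by increasing affine changes of the variable, by a common positive factor, and by adding a constant to each $g_n$. Applying Gram–Schmidt to $s_1,\dots,s_d$ and to $y_1,\dots,y_d$ changes the chains in Definition 2.3 only in these ways, and it preserves (a). We may thus take both coordinate systems to be orthonormal.

**Lemma A.2 (Limits of chains).** *Let $g_n$ be continuous functions on a compact interval $I$, and let $(g_n^k)_n$ be convex chains on intervals $I_k$. Suppose that every $t$ in a dense subset of $I$ belongs to $I_k$ for large $k$ and satisfies $g_n^k(t)\to g_n(t)$ for all $n$. Then $(g_n)$ is a convex chain.*

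*Proof.* Convexity and monotonicity of $g_1$ pass to the limit on the dense subset, and then to $I$. Fix $n$. The profiles with $g^k_{n+1}=\chi_n^k\circ g_n^k$ are 1-Lipschitz and take bounded values at a bounded sequence of points. By Arzelà–Ascoli, a subsequence converges locally uniformly to a profile $\chi_n$. Then $g_{n+1}=\chi_n\circ g_n$ on the dense subset, and hence on $I$. ∎

### A.2 Proof of Theorem 2.1: necessity

By Lemma A.1, every forecast sequence is uniformly Cauchy on $U$. A uniform limit of such sequences is uniformly Cauchy as well. This gives condition 1.

Let $M=2d-r$ with $1\le r\le d-1$, so that $p=d-r=M-d$. Call a network *generic* if the first $d$ rows of the linear part of $E$ form an invertible matrix $E_0$, and the last $d$ columns of the linear part of $D$ form an invertible matrix $D_0$. In the coordinates $s=E_0u$ and $y=D_0^{-1}(\cdot)$, we have
$$(Eu)_m=s_m+\text{constant}\quad(m\le d),\qquad y_i(Dx)=x_{p+i}+\text{an affine function of }x_{\le p}.$$
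For $i\le r$ we have $p+i\le d$. Lemma A.1 then shows that the forecasts of a generic network satisfy (a) and (b).

Suppose now that $\Psi_n^k\to\Phi_n$ in $L^1(U)$ for every $n$. Perturb the encoder and decoder of the $k$-th network so that it becomes generic and its first $k$ forecasts change by at most $1/k$. Choose orthonormal coordinates for each network, and pass to a subsequence along which they converge. Since $U$ is invariant under orthogonal maps, we can express each network in its own coordinates and $\Phi$ in the limiting ones, and the $L^1$ convergence persists. After a further subsequence, it holds almost everywhere for every $n$.

Fix $i\le r$ and put $m=p+i$. Let $s,s'$ be interior points of $U$ with $s_{\le m}=s'_{\le m}$. For almost every small vector $e$, convergence holds at both $s+e$ and $s'+e$, so $y_i\Phi_n(s+e)=y_i\Phi_n(s'+e)$. Continuity gives the same equality at $e=0$. Scaling towards the origin extends it to boundary points. This proves (a).

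By Fubini's theorem, for almost every $s_{<m}$, convergence holds for almost every $s_m$. Lemma A.2 gives (b) for those values of $s_{<m}$. A second application of that lemma, using continuity of $\Phi_n$, gives (b) for every interior value of $s_{<m}$. For a boundary value, the interval is a single point and (b) is trivial. ∎

The proof of (a) used only that $F$ is continuous and that $F_m$ depends only on $x_{\le m}$.

### A.3 Blocks with signed displacements

A *move* is a map
$$x\mapsto x+a\,\mathrm{ReLU}(w\cdot x+b),\qquad a,w\in\mathbb R^M,\ b\in\mathbb R,$$
for which there is an index $j$ with
$$a_i=0\ \ (i<j),\qquad a_j>0,\qquad w_i=0\ \ (i>j),\qquad -\tfrac12\le a_jw_j\le0 .$$
The entries $a_i$ with $i>j$ may have either sign. The move is *idle on $Y$* if $w\cdot x+b\le0$ on $Y$.

**Lemma A.3 (A common change of basis).** *Given finitely many moves, there is a unit lower triangular matrix $L$ that conjugates each of them to a block with diagonal in $[-1,0]$.*

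*Proof.* Put $(Lx)_m=\sum_{i\le m}c^{m-i}x_i$. For each move, $(La)_m$ is either zero or a polynomial in $c$ with positive leading coefficient. For large $c$, all the vectors $\hat a=La$ are therefore nonnegative.

In the variable $\xi=Lx$, a move reads $\xi'=\xi+\hat a\,\mathrm{ReLU}(\hat w\cdot\xi+b)$, where $\hat w=L^{-\top}w$. The vectors $\hat a,\hat w$ satisfy the same support conditions as $a,w$, and have the same $j$-th entries. With $\gamma=1+a_jw_j\in[\frac12,1]$, it follows that
$$\mathrm{ReLU}(\hat w\cdot\xi'+b)=\gamma\,\mathrm{ReLU}(\hat w\cdot\xi+b).$$
Since $\hat a\ge0$, we obtain
$$\xi'=\xi+\mathrm{ReLU}\big(\gamma^{-1}\hat a\,(\hat w\cdot\xi'+b)\big).\tag{2}$$
The matrix $\gamma^{-1}\hat a\hat w^\top$ is lower triangular. Its only possibly nonzero diagonal entry is $a_jw_j/\gamma\in[-1,0]$. ∎

**Lemma A.4 (Approximation by idle moves).** *Let $H=\{x_1<\sigma\}$, and let $Y\subset\{x_1>\sigma\}$ be compact and nonempty. Let $T:\mathbb R^M\to\mathbb R^M$ be continuous, with $T_1(x)=x_1$. Suppose that, for $m\ge2$, $T_m$ depends only on $x_{\le m}$ and is a profile in $x_m$. Then $T$ can be approximated uniformly on each compact subset of $H$ by finite compositions of moves that are idle on $Y$.*

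*Proof.* Let $\mathcal C$ be the class of continuous maps $H\to H$ that can be so approximated. It is closed under locally uniform limits of this type. It is also closed under composition, because a compact image in $H$ has a compact neighborhood in $H$.

The map $T$ is obtained by updating the coordinates one at a time, in the order $M,M-1,\dots,2$. It therefore suffices to fix $m\ge2$ and treat a map that changes only $t=x_m$. Write $z=x_{<m}$.

*Step 1: shears.* We show that $t\mapsto t+f(z)$ belongs to $\mathcal C$ for every continuous $f$.

Consider a ridge function $\mathrm{ReLU}(w\cdot z+b)$ that vanishes on $Y$ and has $w_{m-1}<0$. For any $c\in\mathbb R$ and small $\eta>0$, the direction $a=\eta e_{m-1}+ce_m$ defines an idle move with this ridge function. Letting $\eta\to0$ gives the shear by $c\,\mathrm{ReLU}(w\cdot z+b)$. Compositions give all linear combinations of these functions.

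It remains to prove that these combinations are dense in $C(Z)$ for every compact $Z\subset\{z_1<\sigma\}$. We adapt the standard ridge function argument (Pinkus, 1999). The set
$$\Omega=\Big\{w\in\mathbb R^{m-1}:\ w_{m-1}<0,\ \ \min_{z\in Z}w\cdot z>\max_{x\in Y}w\cdot x_{<m}\Big\}$$
is open, and it contains $-e_1-\eta e_{m-1}$ for small $\eta>0$. For $w\in\Omega$, piecewise linear interpolation approximates any continuous function of $w\cdot z$ on $Z$ by combinations of $\mathrm{ReLU}(w\cdot z-\beta)$ with $\beta\ge\max_Yw\cdot x_{<m}$. All of these vanish on $Y$. Since $\Omega$ is open, the powers $(w\cdot z)^k$ with $w\in\Omega$ span the homogeneous polynomials of degree $k$. The Weierstrass theorem gives density.

*Step 2: bends.* Let $\theta\in[\frac12,1)$ and $f_*(z)=A(\sigma-z_1)$. For large $A$, the map $t\mapsto t+(1-\theta)\mathrm{ReLU}(f_*(z)-t)$ is a move that is idle on $Y$. Conjugating it by the shear $f_*-f$ shows that
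$$t\mapsto t+(1-\theta)\,\mathrm{ReLU}(f(z)-t)$$
belongs to $\mathcal C$ for every continuous $f$. This map has slope $\theta$ below the threshold $f(z)$ and slope $1$ above it.

For continuous $f_0,\dots,f_k$, define
$$P_k(z,t)=f_0(z)+\int_0^t\theta^{\#\{1\le j\le k\,:\ \tau<f_j(z)\}}\,d\tau .$$
The map $t\mapsto P_k(z,t)$ belongs to $\mathcal C$ by induction. Indeed, $P_{k-1}$ is strictly increasing in $t$, so following it by the bend with threshold $P_{k-1}(z,f_k(z))$ gives the slopes of $P_k$. A shear then corrects the value at $t=0$.

*Step 3: general profiles.* Fix a compact set $Z\times[-R,R]$. Mollify $T_m$ in $t$, and take a convex combination with $\log(1+e^t)$ in which the latter has small weight. This gives an arbitrarily close function $\tilde T$ whose derivative $\mu=\partial_t\tilde T$ is jointly continuous, strictly increasing in $t$, and valued in $(0,1)$.

Let $f_0(z)=\tilde T(z,0)$. For $j\ge1$, let $f_j(z)$ minimize $|\mu(z,\cdot)-\theta^j|$ on $[-R,R]$. The minimizer is unique, so $f_j$ is continuous. For $|t|<R$,
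$$t<f_j(z)\iff\mu(z,t)<\theta^j .$$
Choose $k$ with $\theta^k\le\min\mu$ on $Z\times[-R,R]$. If exactly $l$ of the $k$ inequalities hold at $(z,t)$, then $\theta^{l+1}\le\mu(z,t)<\theta^l$. The slopes of $P_k$ and $\tilde T$ thus differ by at most $1-\theta$, so $|P_k-\tilde T|\le R(1-\theta)$. Letting $\theta\to1$ completes the proof. ∎

### A.4 Proof of Theorem 2.1: sufficiency

Let $M=2d-r$ and $p=d-r\ge1$. By absorbing linear maps into the encoder and decoder, we may assume that $U$ is the unit ball and that $s,y$ are the standard coordinates. Let $U_m$ be the projection of $U$ on its first $m$ coordinates. For $m>d$, the notation $s_{<m}$ means $s$.

Fix $\varepsilon>0$. If the horizon is infinite, let $N$ now denote a finite time such that $|\Phi_n-\Phi_N|\le\varepsilon$ for all $n\ge N$. In both cases, it suffices to approximate $\Phi_{\min(n,N)}$ for all $n\ge1$.

**Step 1: ideal latent trajectories.** We construct continuous maps $X_n:U\to\mathbb R^M$ for $0\le n\le N$. The first coordinate is
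$$X_{n,1}=4-2^{-n}(4-s_1).$$
Since $4-X_{n,1}\in2^{-n}[3,5]$ and these intervals are disjoint, this coordinate determines both $n$ and $s_1$. For $m\ge2$ we set
$$X_{n+1,m}=\chi_{n,m}(s_{<m},X_{n,m}),$$
where $\chi_{n,m}$ is jointly continuous and is a profile in its last argument. There are three cases.

- For $2\le m\le p$, take $X_{0,m}=s_m$ and $\chi_{n,m}(z,t)=t$.
- For $m>d$, take $X_{0,m}=0$ and $\chi_{n,m}(s,t)=y_{m-p}\Phi_{n+1}(s)$.
- For $p<m\le d$, write $g_n(z,t)=y_{m-p}\Phi_n$, where $(z,t)=s_{\le m}\in U_m$. Take $X_{0,m}=g_0(z,t):=\Lambda t$, with $\Lambda>0$ and $\chi_{n,m}$ chosen as follows.

Fix $z_0\in U_{m-1}$. For $n\ge1$, condition (b) provides a profile that takes $g_n(z_0,\cdot)$ to $g_{n+1}(z_0,\cdot)$. For $n=0$, approximate $g_1(z_0,\cdot)$ within $\varepsilon/(3N)$ by a piecewise linear, convex, nondecreasing function on $\mathbb R$. This function is a profile of $\Lambda t$ whenever $\Lambda$ exceeds its Lipschitz constant.

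By compactness of $U_m$, each of these choices has error less than $\varepsilon/(2N)$ at all $(z,t)\in U_m$ with $z$ near $z_0$. Take finite covers of $U_{m-1}$ by such neighborhoods, fix $\Lambda$ large enough for all the chosen functions, and combine the profiles by partitions of unity in $z$. Finally, take a convex combination with the identity, giving the identity a small positive weight. Profiles form a convex set, so we obtain strictly increasing profiles $\chi_{n,m}(z,\cdot)$ with
$$|\chi_{n,m}(z,g_n(z,t))-g_{n+1}(z,t)|\le\varepsilon/N\quad\text{on }U_m .$$
They are 1-Lipschitz, so the errors add and $|X_{n,m}-g_n|\le\varepsilon$ for $n\le N$.

The map $X_0$ is linear. If $\Pi$ denotes the projection on the last $d$ coordinates, then
$$|\Pi X_n-\Phi_n|\le\sqrt d\,\varepsilon\qquad(1\le n\le N).$$
Moreover, for $m\le d$, the coordinate $X_{n,m}$ depends only on $s_{\le m}$ and is strictly increasing in $s_m$.

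**Step 2: one map for all times.** For $m\ge2$, the map $(n,s_{<m})\mapsto(X_n)_{<m}$, with $0\le n<N$, is continuous and injective by the last observation. Its domain is compact, so it is a homeomorphism onto a compact set $Z_m$. We can therefore define a continuous function on $Z_m\times\mathbb R$ by
$$T_m\big((X_n)_{<m},t\big)=\chi_{n,m}(s_{<m},t).$$

A continuous map from a closed subset of a metric space into a locally convex space has a continuous extension with values in the convex hull of its image (Dugundji, 1951). Apply this to $z\mapsto T_m(z,\cdot)\in C(\mathbb R)$, with the topology of locally uniform convergence. It extends $T_m$ continuously to $\mathbb R^{m-1}\times\mathbb R$, as a profile in $t$.

Put $T_1(x)=x_1$, and let $C$ be the *clock move*
$$C(x)=x+\tfrac12e_1\mathrm{ReLU}(4-x_1).$$
Then $C\circ T\circ X_n=X_{n+1}$ for $n<N$.

**Step 3: stopping.** Set
$$\sigma=4-5.5\cdot2^{-N},\qquad Y=[4-5.25\cdot2^{-N},\,5]\times[-R,R]^{M-1}.$$
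For $n<N$, the set $X_n(U)$ lies in $H=\{x_1<\sigma\}$. For large $R$, the set $X_N(U)$ lies in the interior of $Y$.

Apply Lemma A.4 on a compact neighborhood in $H$ of $\bigcup_{n<N}X_n(U)$. It gives a composition $G$ of moves idle on $Y$ such that $\tilde X_n=(C\circ G)^n\circ X_0$ is within $\varepsilon$ of $X_n$ for $n\le N$. Taking $G$ close enough to $T$, we also have $\tilde X_N(U)\subset\operatorname{int}Y\cap\{x_1<4\}$.

On $Y$, the map $G$ is the identity. After time $N$, only the first coordinate changes, and it increases to $4$. These later states lie in a compact set $Y'\subset\operatorname{int}Y$. Since $p\ge1$, the projection $\Pi$ ignores the first coordinate, so $\Pi\tilde X_n=\Pi\tilde X_N$ for $n\ge N$.

**Step 4: admissible weights.** Apply Lemma A.3 to $C$ and the moves in $G$. With encoder $LX_0$ and decoder $\Pi L^{-1}$, this realizes $\Pi\tilde X_n$ by blocks with diagonal in $[-1,0]$. We must remove the zero diagonal entries while controlling the error for all time.

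Choose $\beta$ such that all coordinates on $LX_0(U)$ are at least $-\beta$. In each row $m$ with zero diagonal entry, add $-\eta(\xi'_m+\beta)$ to the argument of the ReLU, where $0<\eta\le1$. All diagonal entries now lie in $[-1,0)$. Orbits are nondecreasing, so the added terms are nonpositive along every encoded orbit. Two facts follow from (2).

- The perturbed idle blocks fix every state of such an orbit that lies in $LY$.
- The first row of the clock block is unchanged, and its other rows satisfy $0\le\xi'_m-\xi_m\le(Le_1)_m(\xi'_1-\xi_1)$.

Thus an orbit at $\xi\in LY$ travels a total distance of at most $|Le_1|\,|4-\xi_1|$ for as long as it stays in $LY$, including any step that leaves $LY$.

Choose $\delta>0$ such that the $3\delta$-neighborhood of $LY'$ lies in $LY$ and $2\delta\|\Pi L^{-1}\|\le\varepsilon$. Choose $N'\ge N$ such that all unperturbed orbits satisfy $|Le_1|\,|4-\xi_1|<\delta$ at time $N'$. For small $\eta$, continuity on the compact set $U$ shows that the perturbed orbits satisfy this inequality too, and are within $\delta$ of the unperturbed ones up to time $N'$.

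By induction on time, each perturbed orbit then stays within $\delta$ of its position at time $N'$, and so remains in $LY$. Its forecast is within $\varepsilon$ of $\Pi\tilde X_n$ for every $n$. The total error is at most $(\sqrt d+3)\varepsilon$. The case $M>2d$ follows by adding unused coordinates. ∎

## B Details on the implementation

**Proof of Proposition 2.2.** We use a difference of convex functions, as in Hanin (2019) and Nar and Sastry (2018). If the horizon is finite, extend the target by repeating its last map.

Let $\theta=1/(1+\lambda)$. By (1), one block can perform
$$x_m\leftarrow\max\big(x_m,\ \theta x_m+(1-\theta)a(x_{<m})\big)\tag{3}$$
for any affine function $a$. The other coordinates stay fixed on all encoded orbits if their rows have zero off-diagonal entries and sufficiently negative biases.

Use latent coordinates $(u,\tau,v_0,\dots,v_d)$, and initialize $\tau$ and the $v_i$ at $0$. Begin each time step by applying (3) to $\tau$ with $a=1$. This gives $\tau_n=1-\theta^n$.

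By condition 1, the function defined by $(u,\tau_n)\mapsto\Phi_n(u)$ and $(u,1)\mapsto\lim_n\Phi_n(u)$ is continuous on its compact domain. Approximate its components within $\varepsilon$ by polynomials $f_1,\dots,f_d$. For large $A$, the functions
$$G_0=A\big(|u|^2+(1+\tau)^2\big),\qquad G_i=G_0+f_i$$
are positive, convex, and increasing in $\tau$ on $U\times[0,1]$.

For each $i$, choose finitely many tangent planes of $G_i$ whose maximum is at least $G_i-\varepsilon$. In each time step, apply (3) to $v_i$ a total of $k$ times with each plane, where $\theta^k\max G_i\le\varepsilon$. Every update preserves $v_i\le G_i(u,\tau_n)$, and this upper bound increases with $n$. The best plane gives $v_i\ge G_i(u,\tau_n)-2\varepsilon$ at the end of step $n$. The decoder $(v_i-v_0)_{i=1}^d$ therefore has error at most $3\varepsilon$ in each component, at all times. ∎

## C Details on the examples

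Taking $v$ to be the last input basis vector in Definition 2.3 gives two necessary conditions.

- **(S1)** If $r(\Phi)\ge1$, there are nonzero $\ell,v$ such that $\ell\cdot\Phi_1$ is convex and nondecreasing along every chord of $U$ with direction $v$.
- **(S2)** If $r(\Phi)\ge2$, there are nonzero $\ell,v$ such that $\ell\cdot\Phi_1$ is constant along every such chord. This uses only part (a).

### C.1 Proof of Theorem 3.1

The energy identity and Poincaré's inequality give $\|\psi(t)\|_2\le e^{-\nu t}\|u\|_2$. Condition 1 holds, so $M^*\le2d$.

Let $\kappa=e^{-\nu\Delta t}$, and let $\Gamma(z)=\sum_{k\in\mathbb Z}\kappa^{k^2}e^{ikz}$ be the periodic heat kernel. It is continuous and positive. Integrals below are over the circle, with normalized measure.

Define $q\in\mathcal P_J$ by $u=-2\nu q'$. This is an invertible linear change of variable. The Cole–Hopf formula (Hopf, 1950) gives $\psi(\Delta t)=-2\nu\,\partial_z\log(\Gamma*e^q)$. After integration by parts, every nonzero linear functional of $\Phi_1(u)$ has the form
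$$h(q)=\int a(z)\log(\Gamma*e^q)(z)\,dz,\qquad0\ne a\in\mathcal P_J .$$
The function $h$ is real analytic on all of $\mathcal P_J$. Since $a$ has mean zero, we may replace $e^q$ by $e^q/\int e^q$. The convolution then lies between $\min\Gamma$ and $\max\Gamma$, so $h$ is bounded.

**Lemma C.1.** *For every nonzero $V\in\mathcal P_J$, the derivative $\partial_Vh$ is not identically zero.*

*Proof.* If $q$ has a unique maximum point $z_q$, then $e^{\beta q}/\int e^{\beta q}$ converges weakly to the point mass at $z_q$ as $\beta\to\infty$. Hence
$$h(\beta q)\to\bar h(z_q),\qquad\bar h(y)=\int a(z)\log\Gamma(z-y)\,dz .$$
Jacobi's triple product formula states that $\Gamma(z)=\prod_{j\ge1}(1-\kappa^{2j})\,|1+\kappa^{2j-1}e^{iz}|^2$. Taking logarithms gives
$$\log\Gamma(z)=\text{constant}+2\sum_{k\ge1}\frac{(-1)^{k-1}\kappa^k}{k(1-\kappa^{2k})}\cos kz .$$
No coefficient in the sum vanishes, so $\bar h$ is a nonconstant trigonometric polynomial.

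Choose $y$ with $\bar h'(y)V'(y)\ne0$, and put $q=\cos(\cdot-y)$. For small $\eta\ne0$, the function $q+\eta V$ has a unique maximum point $y_\eta$, which tends to $y$ as $\eta\to0$. Since $V'(y)\ne0$, we have $y_\eta\ne y$. Thus $\bar h(y_\eta)\ne\bar h(y)$ for small $\eta\ne0$. It follows that $h(\beta q+\beta\eta V)\ne h(\beta q)$ for large $\beta$. ∎

By analyticity, $\partial_Vh$ cannot vanish on any ball. Condition (S2) therefore fails, and $r(\Phi)\le1$. Since $d\ge4$, Theorem 2.1 gives $M^*\ge2d-1$.

Suppose that (S1) holds on balls of arbitrarily large radius. Normalize $\ell$ and $v$ to unit length and pass to a convergent subsequence. The limiting functional $\ell\cdot\Phi_1$ is convex on every full line parallel to $v$. It is also bounded, so it is constant on each such line. This contradicts Lemma C.1. Hence $r(\Phi)=0$ and $M^*=2d$ for all sufficiently large $\rho$.

Both lower bounds used only $\Phi_1$. The $L^1$ statement of Theorem 2.1, applied with $N=1$, gives their mean square versions.

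Finally, let $v=\sin z$. Expanding the equation in the amplitude gives
$$\Phi_1(\eta v)=\eta\kappa\sin z+\eta^2B(\Delta t)\sin2z+O(\eta^3),$$
where $B'=-4\nu B-\frac12e^{-2\nu t}$ and $B(0)=0$. In particular, $B(\Delta t)<0$. Let $\ell$ take the coefficient of $\sin z$ minus that of $\sin2z$. The first two derivatives of $\ell\cdot\Phi_1$ along $v$ are positive at $0$, and hence on a small ball. For $N=1$, the target on this ball shares one coordinate, so $M^*=2d-1$. ∎

### C.2 Proof of Proposition 3.2

Here $\Phi_n=S^n$, where $S$ acts on the $k$-th Fourier plane as a rotation through angle $k/4$ multiplied by $e^{-\nu k^2}$. Condition 1 fails exactly when the horizon is infinite and $\nu=0$. Consider the remaining cases.

Order both coordinate systems by Fourier plane. Then $y_i\circ S^n$ depends only on $s_{\le i+1}$. Constant functions form a convex chain, so the target shares $d-2$ coordinates.

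Suppose it shares $d-1$ coordinates, and let $\ell$ represent $y_1$. By (a) and (b), all the vectors $\ell_n=(S^\top)^n\ell$ in the horizon lie in one plane, and in one closed half-plane of it. Since $\pi$ is irrational, the eigenvalues of $S$ are distinct and nonreal. Thus $\ell_1$ and $\ell_2$ span the plane. Our assumption on $N$ implies $N\ge3$, and $\ell_3$ shows that the plane is invariant under $S^\top$. It is therefore a Fourier plane.

In that plane, the vectors $\ell_n$ turn in a fixed direction through a fixed angle in $[\alpha,\pi)$ at each step. They can remain in a closed half-plane only if $(N-1)\alpha\le\pi$, contrary to our assumption. So $r(\Phi)=d-2$, and Theorem 2.1 gives $M^*=d+2$. ∎

### C.3 Proof of Proposition 3.3

The norms of the iterates satisfy $t_{n+1}=t_n(1-t_n)$. When they are nonzero, $1/t_{n+1}\ge1/t_n+1$. Hence $|\Phi_n|\le1/n$ on $U$, and Theorem 2.1 applies in dimension $2d$.

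Consider a network with $M\le2d-1$ and uniform error $\varepsilon$ at time $1$. Add unused coordinates so that $M=2d-1$. After an arbitrarily small perturbation, we may assume that it is generic. By Section A.2, there are unit vectors $\ell,v$ such that $\ell\cdot\Psi_1$ is nondecreasing along $v$.

Follow the ray from $\ell/2$ in direction $v$ until it meets the unit sphere at a point $u_*$. We have $\ell\cdot\Phi_1(\ell/2)=1/4$ and $\Phi_1(u_*)=0$. Therefore
$$\tfrac14-\varepsilon\le\ell\cdot\Psi_1(\ell/2)\le\ell\cdot\Psi_1(u_*)\le\varepsilon ,$$
which gives $\varepsilon\ge1/8$. ∎
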